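# When Do Clean Isometries Give a Dirty One? The Sample Cost of Structural Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for "dirty" models, whose parameter is a sum of structured components, need the design to behave well on each structure and also across structures. We ask whether the first property implies the second for i.i.d. rows, with no tail assumption. Suppose that $n$ rows estimate the covariance on each of two normalized structures to expected accuracy $\delta$. For fixed $\delta$, a fixed integer $L\le 1/\delta$ and large $n$, the worst-case error in the cross-covariance is of order $\sqrt{L\delta}$ with $n^{1+1/L}$ rows, up to a logarithmic factor in the number of rows. Superposition can thus raise the sample complexity to the power $1+\Theta(\delta)$. The lower bound uses two uncorrelated blocks of exponentially many features. In a variant, the minimax prediction risk given the design is polynomially larger than the sum of the clean risks. In contrast, for sparse, group-sparse and low-rank structures with covariance at most $\Lambda I$ and $\delta\ge n^{-1/2}$, the original $n$ rows give error $O(\sqrt{\delta\log(2\Lambda/\delta)})$. This bound is dimension-free, and optimal up to the logarithm.

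## 1 Introduction

Many high-dimensional parameters are best described as a sum of pieces, such as a sparse vector plus a group-sparse one, or a low-rank matrix plus a sparse one. Yang and Ravikumar [1] extended the theory of decomposable regularizers [2] from single, or *clean*, structures to these *dirty* models. Their analysis requires restricted strong convexity for each structure. It also requires *structural incoherence*, a bound on the interaction between structures. In regression this interaction is a sample cross-covariance, and they derive the condition from a population version when the rows of the design are sub-Gaussian.

Other analyses of superposition use a spikiness constraint [3], randomly rotated structures [4], or again sub-Gaussian rows [5]. Yet useful designs, such as subsampled Fourier matrices [6], can be near-isometries on a clean structure while being far from sub-Gaussian. This suggests the strongest natural improvement of the argument in [1]:

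> If an i.i.d. design is a near-isometry on each structure, must its sample interaction be close to the population interaction?

Existing bounds on product processes do not settle this. They assume moment and chaining conditions [7], sup-norm and entropy bounds [8], sub-Gaussian vectors [9], or an integrable envelope [10]. We know of no bound for general structures in terms of the two clean errors alone, and of no counterexample.

We show that the answer is no in general, and we determine the cost. Let both clean errors be at most $\delta\ge n^{-1/2}$ with $n$ rows, and let $L\le1/\delta$ be a positive integer.

* For large $n$, the interaction error can be at least $\sqrt{L\delta}/6$ with $c\delta^4n^{1+1/L}$ rows, even for two exactly uncorrelated $\ell_1$ models (Theorem 1). A variant gives a lower bound for every estimator, conditionally on the design (Theorem 2).
* It is always at most $C\sqrt{L\delta}$ with $\delta^{-2}n^{1+1/L}\log n$ rows (Theorem 3).
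* For sparse, group-sparse and low-rank structures with a bounded covariance matrix, no additional rows are needed (Theorem 4). For these structures, clean near-isometry can replace the sub-Gaussian assumption.

The upper bounds draw on several known techniques. Splitting functions by magnitude is common in proofs of restricted isometry [11], and separating large from small coordinates along a chain is central to [7]. We also use the Bednorz–Latała theorem [12] and the smooth-potential method for vector-valued martingales [13].

## 2 Problem Setup

Let $x_1,x_2,\dots$ be i.i.d. copies of $x\in\mathbb R^p$. Write $\Sigma=\mathbb Exx^\top$, $\widehat\Sigma_m=\frac1m\sum_{i\le m}x_ix_i^\top$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The letters $c,C$ denote positive universal constants.

Consider least squares with $m$ rows, components indexed by $\alpha\in I$, and regularizers $\mathcal R_\alpha$. The two conditions of [1], with their original labels, read as follows.

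**(C3)** $\ \Delta_\alpha^\top\widehat\Sigma_m\Delta_\alpha\ge\kappa\|\Delta_\alpha\|_2^2-g_\alpha\mathcal R_\alpha^2(\Delta_\alpha)$.

**(C4)** $\ 2\big|\sum_{\alpha<\beta}\Delta_\alpha^\top\widehat\Sigma_m\Delta_\beta\big|\le\frac\kappa2\sum_\alpha\|\Delta_\alpha\|_2^2+\sum_\alpha h_\alpha\mathcal R_\alpha^2(\Delta_\alpha)$.

A *structure* is a compact symmetric set $A\ni0$ on which $\|a\|_\Sigma\le1$. Let $\|\cdot\|_A$ be the gauge of its convex hull. For structures $A$ and $B$, put
$$D_m(A,B)=\sup_{a\in A,\,b\in B}|a^\top(\widehat\Sigma_m-\Sigma)b|,\qquad e_m(A,B)=\mathbb ED_m(A,B).$$
Then $|\Delta^\top(\widehat\Sigma_m-\Sigma)\Delta'|\le D_m(A,B)\|\Delta\|_A\|\Delta'\|_B$. So $D_m(A,A)$ transfers (C3) from the population to the sample, and $D_m(A,B)$ transfers (C4). By Jensen's inequality, $e_m$ is nonincreasing in $m$. Our hypothesis is

**(H)** $\ e_n(A,A)\le\delta$ and $e_n(B,B)\le\delta$, where $n\ge3$ and $n^{-1/2}\le\delta\le1$.

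**Standard structures.** Let $V\subseteq\mathbb R^p$ be a subspace, isometrically identified with a space of vectors, of vectors split into disjoint groups, or of matrices. The *magnitudes* of $\theta\in V$ are, respectively, its absolute entries, its Euclidean group norms, or its singular values. Let $\|\theta\|_r$ be their $\ell_r$ norm and $\|\theta\|_0$ the number of nonzero ones. Thus $\|\cdot\|_1$ is the Lasso, group Lasso or nuclear norm.

A structure is *standard* if it has the form
$$A=\{\theta\in V:\|\theta\|_0\le s,\ \|\theta\|_2\le1\}.$$
Splitting the sorted magnitudes into blocks of size $s$ gives
$$\|\theta\|_A\le\|\theta\|_2+\|\theta\|_1/\sqrt s,\qquad \|\theta\|_A\le\sqrt M\|\theta\|_2\ \text{ if }\|\theta\|_0\le Ms,\ M\in\mathbb N.\tag{1}$$
When $\Sigma=I$, $D_m(A,A)$ lies between the usual restricted isometry constants of orders $s$ and $2s$.

## 3 Lower Bounds

In this section the coordinates form two blocks of equal size. The structures $A$ and $B$ consist of the $1$-sparse vectors of norm at most one in the first and second block. Their gauges are the two $\ell_1$ norms.

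**Theorem 1.** *Let $0<\delta\le1$, let $L\le1/\delta$ be a positive integer, and suppose $n\le N\le c\delta^4n^{1+1/L}$. There is a design with $p\le e^n$ such that:*

1. *$\Sigma$ is block diagonal with unit diagonal, and $\Sigma\succeq I/2$;*
2. *(H) holds;*
3. *$e_N(A,B)\ge\sqrt{L\delta}/6$.*

The population interaction in this design is zero. With $L=\lfloor1/\delta\rfloor$, the sample interaction is nevertheless of constant size with polynomially more rows than either clean model needs.

The features are indexed by paths in a tree of depth $L+1$. At each level, a feature of the first block can choose signs that imitate the second block on the observed rows. That choice also selects a fresh support for the next level. Two features of the same block therefore interfere only at the level where their paths split. Two features of different blocks can interfere at all $L$ levels.

The same mechanism affects estimation. Let $y=X\theta^*+w$, where $X$ has $N$ rows and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. For a parameter set $\Theta$, define
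$$\mathfrak M_X(\Theta)=\inf_{\widehat\theta}\sup_{\theta^*\in\Theta}\mathbb E_w\|\widehat\theta-\theta^*\|_\Sigma^2.$$
Let $\Theta_1,\Theta_2$ be the sets of $s$-sparse vectors in the two blocks.

**Theorem 2.** *Fix an integer $s\ge1$ and $0<\delta\le1/2$. There is $c_1=c_1(s,\delta)>0$ with the following property. For all large $n$ and $n\le N\le n^{5/4}$, there are a number*
$$0<\eta\le\exp\Big(-\frac{c_1\log n}{\log(2N/n)}\Big)$$
*and a design, with $\log p\le9\sqrt n$ and $\Sigma$ block diagonal with unit diagonal, such that with probability at least $0.95$:*

* *(a) $|\theta^\top(\widehat\Sigma_m-\Sigma)\theta|\le\delta\|\theta\|_\Sigma^2$ for $m\in\{n,N\}$ and every $2s$-sparse $\theta$ supported in one block;*
* *(b) two columns $X_j,X_k$ from different blocks satisfy $\|X_j-X_k\|_2^2/N\le4\eta$;*
* *(c) the risks satisfy*
$$\mathfrak M_X(\Theta_1)+\mathfrak M_X(\Theta_2)\le\frac{C\sigma^2s\log p}{N},\qquad\mathfrak M_X(\Theta_1+\Theta_2)\ge\frac{c\,\sigma^2\log p}{\eta N}.$$

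**Remarks.**

**(R1)** At $N=n$, the dirty risk exceeds the sum of the clean risks by a power of $n$.

**(R2)** Take $\delta=1/10$ and $N\le n^{1+\gamma}$, with $\gamma>0$ small enough that $\eta\le1/10$. At the columns in (b), condition (C3) gives $\kappa\le1.1+g_1$, and (C4) gives $\kappa+h_1+h_2\ge1.4$. Positivity of the curvature $\bar\kappa$ in [1, Theorem 1] requires $g_\alpha+h_\alpha<\kappa/128$. So (C3) and (C4) cannot hold for all $\Delta$ with usable constants.

**(R3)** These designs are constructed for the purpose and have exponentially many features. The risk in (c) is conditional on $X$, so the hard parameters depend on the realized design. It is measured in the prediction norm, and the construction guarantees only $\Sigma\succeq\eta I$.

## 4 Structural Incoherence from Clean Isometries

The exponent $1+1/L$ and the error $\sqrt{L\delta}$ of Theorem 1 are matched for every design.

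**Theorem 3.** *Let $A,B$ be any structures satisfying (H), and let $L$ be a positive integer. If $N\ge\delta^{-2}n^{1+1/L}\log n$, then $e_N(A,B)\le C\sqrt{L\delta}$.*

Let $\gamma(\delta,\epsilon)$ be the infimum of the $\gamma\ge0$ such that, for all large $n$ and all designs and structures, (H) implies $e_{\lceil n^{1+\gamma}\rceil}(A,B)\le\epsilon$. Applying Theorems 1 and 3 with $L$ of order $\epsilon^2/\delta$ gives the following.

**Corollary 1.** *If $C\sqrt\delta\le\epsilon\le c$, then $\gamma(\delta,\epsilon)\asymp\delta/\epsilon^2$.*

For standard structures, this loss requires a large top eigenvalue.

**Theorem 4.** *Let $A,B$ be standard structures satisfying (H), and suppose $\Sigma\preceq\Lambda I$ with $\Lambda\ge1$. Then*
$$e_n(A,B)\le C\sqrt{\delta\log(2\Lambda/\delta)}.$$
*If $A$ and $B$ are Euclidean unit balls of subspaces, then $e_n(A,B)\le C\sqrt\delta$.*

The two structures may be of different types, and their subspaces may overlap. The square root cannot be improved.

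**Proposition 1.** *For $0<\delta\le1/2$ and all sufficiently large $n$, there is a design with $\Sigma=I$ and unit balls $A,B$ of orthogonal subspaces such that $e_n(A,A),e_n(B,B)\le2\delta$ and $e_n(A,B)\ge c\sqrt\delta$.*

## 5 Examples

### 5.1 Linear Regression

**Corollary 2.** *Let $A_\alpha\subset V_\alpha$, $\alpha\in I$, be standard structures with levels $s_\alpha$ and regularizers $\mathcal R_\alpha=\|\cdot\|_1$. Suppose every pair satisfies the assumptions of Theorem 4. For any $\epsilon>0$, with probability at least $1-C|I|^2\epsilon^{-1}\sqrt{\delta\log(2\Lambda/\delta)}$, all $\Delta_\alpha\in V_\alpha$ satisfy*
$$2\Big|\sum_{\alpha<\beta}\Delta_\alpha^\top(\widehat\Sigma_n-\Sigma)\Delta_\beta\Big|\le\epsilon\sum_\alpha\Big(\|\Delta_\alpha\|_2^2+\frac{\mathcal R_\alpha^2(\Delta_\alpha)}{s_\alpha}\Big).$$

This follows from (1) and Markov's inequality applied to $\sum_{\alpha<\beta}D_n(A_\alpha,A_\beta)$. In particular, (C4) holds with $h_\alpha=\epsilon/s_\alpha$ wherever the population interaction is at most $(\kappa/2-\epsilon)\sum_\alpha\|\Delta_\alpha\|_2^2$.

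### 5.2 Smooth Losses

Let the pairs $(x_i,y_i)$ be i.i.d., and let $\mathcal L(\theta)$ be the sample average of $\ell(\langle x_i,\theta\rangle,y_i)$. Assume that $\ell(\cdot,y)$ has a $1$-Lipschitz derivative, as the logistic and Huber losses do. For fixed $\theta^*$, the interaction of [1] is
$$\mathcal I(a,b)=\mathcal L(\theta^*+a+b)+\mathcal L(\theta^*)-\mathcal L(\theta^*+a)-\mathcal L(\theta^*+b).$$

**Corollary 3.** *Under the assumptions and at the sample sizes of Theorems 3 and 4, their bounds also hold for $\mathbb E\sup_{a\in A,b\in B}|\mathcal I(a,b)-\mathbb E\mathcal I(a,b)|$.*

### 5.3 Cross-Covariance Estimation

Take two arbitrarily dependent random vectors whose second-moment matrices are at most $I$. Suppose $n\ge3$ samples estimate each matrix to expected operator-norm error $\delta\in[n^{-1/2},1]$. By Theorem 4, they estimate the cross moment to expected error $C\sqrt\delta$, and Proposition 1 shows that this is optimal. Rudelson's inequality [14] would lose a factor $\sqrt{\log n}$ here.

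## References

[1] E. Yang and P. Ravikumar. Dirty statistical models. *NIPS*, 2013.

[2] S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

[3] A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

[4] M. McCoy and J. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.*, 2014.

[5] Q. Gu and A. Banerjee. High dimensional structured superposition models. *NIPS*, 2016.

[6] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[7] S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*, 2016.

[8] S. van de Geer. On the uniform convergence of empirical norms and inner products, with application to causal inference. *Electron. J. Stat.*, 2014.

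[9] J. Chen and D. Sanz-Alonso. Concentration inequalities for sample cross-covariances. arXiv:2605.16733, 2026.

[10] A. van der Vaart and J. Wellner. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. *High Dimensional Probability II*, 2000.

[11] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[12] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.

[13] A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

[14] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[15] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

[16] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

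[17] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

[18] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

# Appendix

Throughout, $P_m$ is the average over the first $m$ rows and $P$ is the population mean.

## A The Tree Design

Fix $0<\beta\le1/10$ and integers $N\ge n$ and $L\ge1$. Put $r=N/(\beta^2n)\ge100$ and $q_k=r^k/N$. Assume
$$r^L\le\beta^2n.\tag{2}$$
Then $q_{L+1}\le1$ and $nq_k=r^{k-1}/\beta^2$.

Take a tree with its root at depth $1$ and its leaves at depth $L+1$. Each node of depth $k\le L$ has $\lceil e^{3r^k}\rceil$ children. There are at most $e^{8r^{k-1}}$ nodes of depth $k$.

One row of the design is generated from the following independent variables:

* for each node $v$ of depth $k\le L$, a Bernoulli$(q_k)$ variable $\xi_v$ and a uniform sign $\rho_v$;
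* for each non-root node $u$, a uniform sign $\zeta_u$;
* for each leaf $\ell$, two uniform signs $z_\ell,z'_\ell$.

For $v$ of depth $k\le L$ and a child $u$ of $v$, set $\psi_v=\xi_v\rho_v/\sqrt{q_k}$ and $\varphi_u=\zeta_u\psi_v$. We call these *summands of level $k$*, and we assign level $L+1$ to $z_\ell,z_\ell'$. All the summands together form an orthonormal system.

Choose positive weights with $\sum_{k\le L}w_k+\eta=\sum_{k\le L}w_k'+\eta'=1$. A leaf $\ell$ with path $v_1,\dots,v_{L+1}$ gives one feature in each block:
$$f_\ell=\sum_{k\le L}\sqrt{w_k}\,\varphi_{v_{k+1}}+\sqrt\eta\,z_\ell,\qquad g_\ell=\sum_{k\le L}\sqrt{w_k'}\,\psi_{v_k}+\sqrt{\eta'}\,z'_\ell.$$
The matrix $\Sigma$ is block diagonal, with nonnegative entries and unit diagonal. Moreover $\Sigma\succeq\min(\eta,\eta')I$ and $\log p\le9r^L$.

We need two properties. The first says that within a block only siblings interfere.

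**Lemma 1.** *For each $m\ge n$ there is a random variable $\widehat\beta$, with $\mathbb E\widehat\beta\le C\beta$, for which the following holds. For any $S$ features of one block, the $P_m$-Gram matrix of their distinct summands is $I+E_0+E_1$, where $\|E_0\|_{\rm op}\le S\widehat\beta$. The matrix $E_1$ is supported on pairs $(\varphi_u,\varphi_{u'})$ of distinct siblings, and its entries have absolute value at most $1+\widehat\beta$. For the second block, $E_1=0$.*

Call a leaf *aligned* if $\varphi_{v_{k+1}}=\psi_{v_k}$ on the first $N$ rows for every $k\le L$.

**Lemma 2.** *With probability at least $0.99$ there is a set $\mathcal A$ of at least $e^{r^L}$ aligned leaves whose paths satisfy $P_N\xi_{v_k}\ge q_k/2$ for all $k\le L$. The event and the set depend only on the variables $\xi,\zeta$.*

### A.1 Proof of Lemma 1

Let $\gamma$ be the largest of the quantities
$$|P_m\xi_v/q_k-1|,\quad|P_m\xi_v\xi_{v'}/q_k-q_k|,\quad|P_mz_\ell z_{\ell'}|,\quad|P_mz'_\ell z'_{\ell'}|,$$
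where $v\ne v'$ have the same depth $k\le L$ and $\ell\ne\ell'$ are leaves. At depth $k\le L+1$ there are at most $2e^{16r^{k-1}}$ of these. By Bernstein's inequality, for $t\ge1$ each exceeds $t\beta$ with probability at most
$$2\exp\big(-c\,nq_k\min(t\beta,t^2\beta^2)\big)\le2\exp(-ctr^{k-1}).$$
A union bound and integration give $\mathbb E\gamma\le C\beta$.

The diagonal Gram entries are within $\gamma$ of $1$. Off-diagonal entries on a single level, other than those assigned to $E_1$, are at most $\gamma+\beta^2$ in absolute value, because $q_k\le1/r\le\beta^2$ for $k\le L$. The entries of $E_1$ are at most $P_m\xi_v/q_k\le1+\gamma$.

For levels $k<k'$, the first summand has absolute value $\xi_v/\sqrt{q_k}$ and the second is bounded by $1/\sqrt{q_{k'}}$. Their entry is therefore at most
$$(1+\gamma)\sqrt{q_k/q_{k'}}\le(1+\gamma)\beta^{k'-k}.$$
Each level has at most $S$ summands, so the absolute row sums of the symmetric matrix $E_0$ are at most $3S(\gamma+\beta)$. Take $\widehat\beta=3(\gamma+\beta)$. ∎

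### A.2 Proof of Lemma 2

We descend from the root. On reaching $v_k$, we have not examined $\xi_{v_k}$ or the signs of its children. The number of rows with $\xi_{v_k}=1$ is binomial with mean $r^k$. It lies in $[r^k/2,2r^k]$ except with probability $2e^{-r^k/8}$.

Given these rows, each child $u$ independently has $\zeta_u=1$ on all of them with probability at least $4^{-r^k}$. The number of such children is binomial with mean at least $e^{1.6r^k}$. By Chebyshev's inequality it is at least $e^{r^k}$, except with probability $e^{-r^k}$.

Move to the first such child, and at the last step keep all of them. Since $r\ge100$, the failure probabilities sum to less than $0.01$. ∎

## B Proof of Theorem 1

Take $w_k=\delta/4$, $w'_k=1/(2L)$ and $\beta=c_0\delta$, with $c_0$ a small constant. If $N\le\beta^4n^{1+1/L}$, then $r\le\beta^2n^{1/L}$, so (2) holds and $\log p\le n$. Since $r\ge100$, (2) also gives $n\ge3$ and $\delta\ge n^{-1/2}$. Finally $\eta,\eta'\ge1/2$, which proves the first claim.

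Each feature has a unit vector of coefficients on the summands, and two paths contain at most one pair of distinct siblings. By Lemma 1, every within-block entry of $\widehat\Sigma_n-\Sigma$ is at most $2\widehat\beta+(1+\widehat\beta)\delta/4$ in absolute value. For small $c_0$ this has mean at most $\delta$, so (H) holds.

Now condition on $(\xi,\zeta)$ in the event of Lemma 2 and take $\ell\in\mathcal A$. Averaging over $\rho,z,z'$ removes all products of different levels, as well as $z_\ell z'_\ell$. Hence
$$\mathbb E[P_Nf_\ell g_\ell\mid\xi,\zeta]=\sum_{k\le L}\sqrt{w_kw_k'}\,\frac{P_N\xi_{v_k}}{q_k}\ge\sqrt{L\delta/32}.$$
All population cross moments vanish, so $e_N(A,B)\ge0.99\sqrt{L\delta/32}\ge\sqrt{L\delta}/6$. ∎

## C Proof of Theorem 2

Put $S=2s$, $\omega=\delta/(4S^3)$, $\beta=c_0\delta/S$ and $L=\lfloor\log n/(2\log r)\rfloor$. For large $n$ we have $L\ge1$ and $r^L\le\sqrt n\le\beta^2n$. Take
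$$w_k=w'_k=\omega(1-\omega)^{k-1},\qquad\eta=\eta'=(1-\omega)^L.$$
The bound on $\eta$ follows from $L\ge\log n/(4\log r)$ and $r=N/(\beta^2n)$.

**Part (a).** For small $c_0$, Markov's inequality gives $\widehat\beta\le\delta/(2S)$ for both $m=n$ and $m=N$, with probability at least $0.98$. For an $S$-sparse $\theta$ in one block, the coefficient vector of $\langle x,\theta\rangle$ on the summands has norm $\|\theta\|_\Sigma$. So $E_0$ contributes at most $\delta\|\theta\|_\Sigma^2/2$, which settles the second block.

For the first block, let $t_u$ be the sum of $\theta_\ell$ over the leaves at or below $u$. Let $M_k$ be the sum of $t_u^2$ over the nodes of depth $k$. Then
$$\|\theta\|_\Sigma^2=\sum_{k\le L}w_kM_{k+1}+\eta M_{L+1}.$$
By Cauchy–Schwarz, $M_j\ge M_{k+1}/S$ for $j\ge k+1$. Also $\sum_{j\ge k}w_j+\eta=w_k/\omega$. Together these give
$$w_kM_{k+1}\le S\omega\|\theta\|_\Sigma^2.$$
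On level $k$, the matrix $E_1$ contributes at most $2Sw_kM_{k+1}$. It contributes only on levels where the paths branch, and there are at most $S$ of these. Its total is at most $2S^3\omega\|\theta\|^2_\Sigma=\delta\|\theta\|_\Sigma^2/2$.

**Part (b).** For $\ell\in\mathcal A$ we have $f_\ell-g_\ell=\sqrt\eta(z_\ell-z'_\ell)$ on every row of $X$.

**Part (c).** Least squares over one clean class satisfies $\|X(\widehat\theta-\theta^*)\|_2^2\le4\max_T\|\Pi_Tw\|_2^2$, where $\Pi_T$ ranges over projections onto spans of $2s$ columns. The right side has mean at most $C\sigma^2s\log p$. Part (a) converts this into the upper bound.

For the lower bound we use the soft-covering idea of [15]. Condition on $(\xi,\zeta)$ in the event of Lemma 2, and put $t^2=\sigma^2r^L/(32\eta N)$. For $\ell\in\mathcal A$, let $\theta_\ell$ have coefficient $t$ on $f_\ell$ and $-t$ on $g_\ell$. The vectors $\mu_\ell=X\theta_\ell$ are i.i.d. and symmetric, with $\|\mu_\ell\|_2^2\le4t^2\eta N$.

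Let $Q_\pm$ be the average of $\mathcal N(\pm\mu_\ell,\sigma^2I)$ over $\mathcal A$. By symmetry these two random measures have the same mean $Q$. Independence, convexity of $\chi^2$ in its second argument, and the Gaussian formula give
$$\mathbb E\chi^2(Q_\pm\|Q)=\frac{\mathbb E\chi^2(\mathcal N(\mu_\ell,\sigma^2I)\|Q)}{|\mathcal A|}\le\frac{e^{16t^2\eta N/\sigma^2}}{|\mathcal A|}\le e^{-r^L/2}.$$
Hence $\mathrm{TV}(Q_+,Q_-)\le1/2$ with probability at least $0.99$.

Since $\Sigma$ is block diagonal with nonnegative entries, $\|\theta_\ell+\theta_{\ell'}\|_\Sigma\ge2t$ for all $\ell,\ell'$. An estimator defines a test by choosing the nearer of the sets $\{\theta_\ell\}$ and $\{-\theta_\ell\}$. This test errs with average probability at least $1/4$, and each error costs at least $t^2$. Thus $\mathfrak M_X(\Theta_1+\Theta_2)\ge t^2/4$. The claim follows from $r^L\ge(\log p)/9$, and the failure probabilities total at most $0.04$. ∎

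## D Tools for the Upper Bounds

Let $\varepsilon_i$ be independent uniform signs. For a function class $\mathcal H$, put
$$\mathfrak r_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i\le m}\varepsilon_ih(x_i)\Big|.$$
Both $\mathfrak r_m(\mathcal H)$ and $\mathbb E\sup_hP_mh$ are nonincreasing in $m$. We use the following known facts.

**(F1) Symmetrization.** With $d=\mathbb E\sup_h|P_mh-Ph|$, we have $d\le2\mathfrak r_m(\mathcal H)$ and $\mathfrak r_m(\mathcal H)\le2d+m^{-1/2}\sup_h|Ph|$.

**(F2) Contraction [16].** If each $\phi_i:\mathbb R^2\to\mathbb R$ is $1$-Lipschitz and vanishes at $0$, then for any set of pairs of vectors $(u,v)$,
$$\mathbb E\sup\Big|\sum_i\varepsilon_i\phi_i(u_i,v_i)\Big|\le C\,\mathbb E\sup|\langle\varepsilon,u\rangle|+C\,\mathbb E\sup|\langle\varepsilon,v\rangle|.$$

**(F3) Talagrand's inequality [17].** For a centered class with sup norms and variances at most $K$, the variable $W=\sup_h|P_mh|$ satisfies
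$$\mathbb P\big(W>2\mathbb EW+C\sqrt{Ku/m}+CKu/m\big)\le e^{-u}.$$

**(F4) Concentration [12, Theorem 2.5].** For $W=\sup_{t\in T}\langle\varepsilon,t\rangle$,
$$\mathbb P(|W-\mathbb EW|>u)\le2\exp\big(-cu^2/\sup\nolimits_{t\in T}\|t\|_2^2\big).$$

**(F5) The Bernoulli and majorizing measure theorems [12, Theorem 1.1 and (1)].** Suppose $H\subset\mathbb R^n$ and $\mathbb E\sup_{h\in H}\langle\varepsilon,h\rangle\le q$. There are sets $H_k\subset\mathbb R^n$ with $|H_k|\le2^{2^k}$ such that each $h\in H$ admits a decomposition $h=h'+h''$ and points $\pi_k\in H_k$ with
$$\|h'\|_1\le Cq,\qquad\sum_{k\ge0}2^{k/2}\|h''-\pi_k\|_2\le Cq.$$

Write $f=\langle x,a\rangle$ for $a\in A$ and $g=\langle x,b\rangle$ for $b\in B$. Define
$$T_m(A,B)=\mathfrak r_m\big(\{f\sqrt{f^2+g^2}\}\big).$$

**Lemma 3.** *With $m$ rows, both $e_m(A,B)$ and the quantity in Corollary 3 are at most $C[T_m(A,B)+T_m(B,A)]$.*

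*Proof.* Each is the expected uniform deviation of an average of $J_i(f(x_i),g(x_i))$. Here $J_i(u,v)$ is either $uv$ or the interaction of the $i$th loss. In both cases $J_i(0,0)=0$, $|\partial_uJ_i|\le|v|$ and $|\partial_vJ_i|\le|u|$.

Change variables to $(u,v)\sqrt{u^2+v^2}$. The inverse map has derivative of norm $(u^2+v^2)^{-1/2}$, so $J_i$ is $1$-Lipschitz in the new variables. Apply (F1) and (F2). ∎

Our hypotheses are symmetric in $A$ and $B$. To prove Theorems 3 and 4 and Corollary 3, it therefore suffices to bound $T_m(A,B)$. By (H) and (F1), for every $m\ge n$,
$$\mathfrak r_m(\{ff'\})\le3\delta,\qquad\mathfrak r_m(\{gg'\})\le3\delta.\tag{3}$$

## E Proof of Theorem 3

The squares $f^2$ are controlled by (3). The main step is to restore their signs.

**Lemma 4.** *Under the assumptions of Theorem 3, $\mathfrak r_N(\{f|f|\})\le CL\delta$.*

If $L\delta>1$, it is enough to note that $T_N(A,B)\le\mathbb E\sup P_N(f^2+g^2)\le4$. Otherwise put $\lambda=\sqrt{L\delta}$ and
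$$\Gamma(U,V)=\operatorname{sign}(U)\sqrt{U^2+|U|\min(|V|,|U|/\lambda^2)}.$$
This function is continuous and piecewise smooth, with $|\partial_U\Gamma|\le\sqrt2/\lambda$ and $|\partial_V\Gamma|\le1/2$. The value $\Gamma(f|f|,g^2)$ differs from $f\sqrt{f^2+g^2}$ only when $|f|<\lambda|g|$, and then by at most $|fg|\le\lambda g^2$. By (F2), (3) and Lemma 4,
$$T_N(A,B)\le2\lambda+CL\delta/\lambda\le C\sqrt{L\delta}.\qquad∎$$

### E.1 Proof of Lemma 4

Put $t_0=0$ and $t_j=n^{j/L}$ for $1\le j\le L$. Let $h_j(f)=\min(f^2,t_j)-\min(f^2,t_{j-1})$. Then
$$f|f|=\sum_{j=1}^L\operatorname{sign}(f)h_j(f)+\operatorname{sign}(f)(f^2-n)_+.$$
We show that each term has $\mathfrak r_N$ at most $C\delta$.

**The last term.** Its complexity is at most $\mathbb E\sup_fP_n(f^2-n)_+$. Given $n$ rows, let $v_i=f(x_i)^2/n$ and $Q=\mathbb E_\varepsilon\sup_f|\langle\varepsilon,v\rangle|$. Khintchine's inequality gives $\|v\|_2\le\sqrt2Q$. Since $(v_i-1)_+\le\min(v_i^2/4,v_i)$,
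$$\sum_i(v_i-1)_+\le\min\{Q^2/2,\ 1+D_n(A,A)\}\le Q+D_n(A,A).$$
The right side has mean at most $4\delta$.

**Covering one layer.** Fix $j$ and write $h=h_j$. By (F2) and (3), the class $\mathcal D=\{|h(f)-h(f')|\}$ has $\mathfrak r_n(\mathcal D)\le C\delta$. By Markov's inequality, there is a fixed sample of size $n$ on which
$$\sup_{d\in\mathcal D}|P_nd-Pd|\le C\delta,\qquad\sup_fP_nf^2\le6.$$
On that sample, $h(f)$ has at most $6n^{1-(j-1)/L}$ nonzero values, all in $[0,n]$. Round them down to multiples of $\delta$. At most $e^u$ patterns arise, where $u=Cn^{1-(j-1)/L}\log n$.

Choose one representative function for each pattern. Every $f$ then has a representative $f'$ with $P|h(f)-h(f')|\le C\delta$. The representatives are deterministic, so (F1) gives
$$\mathbb E\sup_fP_N|h(f)-h(f')|\le C\delta+2\mathfrak r_N(\mathcal D)\le C\delta.\tag{4}$$

**Restoring the signs.** For a representative $f'$, put
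$$\phi_{f'}(f)=\operatorname{sign}(f)\min\{|ff'|,h(f')\}.$$
Since $|ff'|\ge\min\{h(f),h(f')\}$, the minimum in this definition lies between $h(f)$ and $h(f')$. Thus
$$|\operatorname{sign}(f)h(f)-\phi_{f'}(f)|\le|h(f)-h(f')|.\tag{5}$$

For fixed $f'$, we obtain $\phi_{f'}(f)$ by clipping $ff'$ at $\pm h(f')$ and multiplying by $\operatorname{sign}(f')$. This is a contraction of $ff'$, so the class $\{\phi_{f'}(f)\}_f$ has $\mathfrak r_N\le C\delta$ by (3). Its members are bounded by $t_j$ and have second moments at most $t_jPf'^2\le t_j$.

Apply (F3) to the functions $\varepsilon\phi_{f'}(f)$ and take a union bound over the representatives. The union of these classes has complexity at most
$$C\big(\delta+\sqrt{t_ju/N}+t_ju/N\big)\le C\delta,$$
because $t_ju=Cn^{1+1/L}\log n\le C\delta^2N$. Combining this with (4) and (5) completes the proof. ∎

## F Proof of Theorem 4

Condition on the $n$ rows and put $Z=X/\sqrt n$. Until the end of this appendix, $\mathbb E$ refers to the signs unless stated otherwise, and $\circ$ is the entrywise product. Let
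$$Q_A=\mathbb E\sup_{a,a'\in A}|\langle\varepsilon,Za\circ Za'\rangle|,$$
define $Q_B$ likewise, and set
$$q=\delta+Q_A+Q_B+D_n(A,A)+D_n(B,B).$$
By (H) and (3), the mean of $q$ over the rows is at most $9\delta$.

For $a\in A$ and $b\in B$, write $h=(Za)^2+(Zb)^2$ entrywise. Then $T_n(A,B)$ is the mean over the rows of
$$\widehat T=\mathbb E\sup_{a,b}\langle Za,\varepsilon\circ\sqrt h\rangle.$$
If $q>1$, then $\widehat T\le\sup\|h\|_1\le3q$. Assume from now on that $q\le1$. Define the seminorm $\|y\|_*=\sup_{a\in A}\langle Za,y\rangle$, and note that $\|y\|_*\le\sqrt2\|y\|_2$.

**Lemma 5.** *There is a finite martingale difference sequence $(y_k)$ in $\mathbb R^n$, whose partial sums all have Euclidean norm at most $C$, such that*
$$\sum_k\mathbb E\|y_k\|_*^2\le Cq,\qquad\widehat T\le C\sqrt q+\mathbb E\Big\|\sum_ky_k\Big\|_*.$$

**Lemma 6.** *Such a sequence satisfies $\mathbb E\|\sum_ky_k\|_*\le C\sqrt{q\log(2\Lambda/\delta)}$. If $A$ is the unit ball of a subspace, the bound is $C\sqrt q$.*

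The two lemmas give $\widehat T\le C\sqrt{q\log(2\Lambda/\delta)}+3q$ for every realization of the rows, without the logarithm for balls. Averaging over the rows and applying Lemma 3 proves the theorem. ∎

### F.1 Proof of Lemma 5

The idea is to reveal the signs in blocks, from large entries of $h$ to small ones. Describing the next block takes far fewer bits than the block has signs, so those signs remain nearly uniform.

**Fixed weights.** We first show that, for any fixed $w\in\mathbb R^n$,
$$\mathbb E\|\varepsilon\circ w\|_*\le\sqrt q\,\|w\|_2.\tag{6}$$
Let $a(\varepsilon)$ attain the supremum, and put $\nu=\mathbb E[\varepsilon\circ Za(\varepsilon)]$. The left side of (6) equals $\langle\nu,w\rangle$. For an independent copy $\varepsilon'$, the vector $\varepsilon\circ\varepsilon'$ is uniform. Hence
$$\|\nu\|_2^2=\mathbb E\langle\varepsilon\circ\varepsilon',Za(\varepsilon)\circ Za(\varepsilon')\rangle\le Q_A,$$
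which proves (6).

**Blocks.** The vectors $h$ satisfy $\|h\|_1\le3$ and $\mathbb E\sup_h|\langle\varepsilon,h\rangle|\le q$. By Khintchine's inequality, $\|h\|_2\le\sqrt2q$. For each $\varepsilon$, fix a maximizer $(a,b)$ in $\widehat T$ and the corresponding $h,h',h'',\pi_k$ from (F5).

Let $K=\lceil1/q\rceil$. For $k\ge0$, let $S_k$ consist of the $K2^k$ indices outside $S_0\cup\dots\cup S_{k-1}$ at which $\pi_k$ is largest. Break ties by index, and take all remaining indices if too few are left.

For $j\in\{k-1,k\}$ with $j\ge0$, nonnegativity of $h$ gives
$$\|(h-(\pi_j)_+)1_{S_k}\|_1\le\|h'1_{S_k}\|_1+\sqrt{K2^k}\,\|h''-\pi_j\|_2.\tag{7}$$
For either choice of $j$, the sum of (7) over $k$ is at most $Cq\sqrt K\le C\sqrt q$.

For $k\ge1$, put $w_k=\sqrt{(\pi_{k-1})_+}\,1_{S_k}$. If $S_k$ is nonempty, then $S_{k-1}$ has full size, and the entries of $\pi_{k-1}$ on $S_{k-1}$ dominate those on $S_k$. So
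$$K2^{k-1}\|w_k\|_\infty^2\le\|(\pi_{k-1})_+1_{S_{k-1}}\|_1.$$
Together with (7) and $\|h\|_1\le3$, this gives, for every $\varepsilon$,
$$\sum_k\|w_k\|_2^2\le C,\qquad\sum_k2^k\|w_k\|_\infty^2\le Cq.\tag{8}$$

On $S_k$, the bound $|Za|\le\sqrt h$ implies $|Za|\,|\sqrt h-w_k|\le|h-w_k^2|$ entrywise. Also $\|h1_{S_0}\|_1\le\sqrt K\|h\|_2\le C\sqrt q$. Therefore
$$\widehat T\le C\sqrt q+\mathbb E\Big\|\sum_{k\ge1}\varepsilon\circ w_k\Big\|_*.\tag{9}$$

**The cost of conditioning.** Let $\mathcal G_k$ be generated by $\pi_0,\dots,\pi_k$ and the signs on $S_0\cup\dots\cup S_{k-1}$. Then $w_k$ is $\mathcal G_k$-measurable and $\varepsilon\circ w_k$ is $\mathcal G_{k+1}$-measurable.

Each atom of $\mathcal G_k$ lies in the subcube determined by its revealed signs. Let $e^{-I_k}$ be its relative size in that subcube. For a fixed sequence $\pi_0,\dots,\pi_k$, these subcubes are disjoint. So $\mathbb Ee^{I_k}$ is at most the number of such sequences, which is at most $e^{2^{k+1}}$. It follows that $\mathbb P(I_k>(2+t)2^k)\le e^{-t2^k}$, and hence $\mathbb E\sup_kI_k/2^k\le C$. By (8),
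$$\mathbb E\sum_k(1+I_k)\|w_k\|_\infty^2\le Cq.\tag{10}$$

Fix an atom, together with its values of $S_k$ and $w_k$. On the surrounding subcube, the signs in $S_k$ are independent and uniform. If a variable $Y$ has $\mathbb Ee^{Y^2/\lambda^2}\le2$ on the subcube, then Jensen's inequality gives $\mathbb E[Y^2\mid\text{atom}]\le\lambda^2(1+I_k)$.

By (F4), this applies with $\lambda=C\|w_k\|_\infty$ to $\|\varepsilon\circ w_k\|_*$ minus its mean on the subcube. It also applies to $\langle e,\varepsilon\circ w_k\rangle$ for each unit vector $e$. Write $\mu_k=\mathbb E[\varepsilon\circ w_k\mid\mathcal G_k]$. Using (6), we obtain
$$\mathbb E\big[\|\varepsilon\circ w_k\|_*^2\mid\mathcal G_k\big]\le2q\|w_k\|_2^2+C(1+I_k)\|w_k\|_\infty^2,$$
$$\|\mu_k\|_2^2\le C(1+I_k)\|w_k\|_\infty^2.$$

Set $y_k=\varepsilon\circ w_k-\mu_k$. These are martingale differences with disjoint supports, and $|y_k|\le2w_k$ entrywise. By (8), their partial sums are bounded. By (8) and (10), $\sum_k\mathbb E\|y_k\|_*^2\le Cq$. The $\mu_k$ also have disjoint supports, so (10) gives $\mathbb E\|\sum_k\mu_k\|_*\le C\sqrt q$. Substituting in (9) proves the lemma. ∎

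### F.2 Proof of Lemma 6

Let $v_k$ be the orthogonal projection of $Z^\top y_k$ onto $V$. Put $u_k=\sum_{j\le k}v_j$, and let $u_\infty$ be the final sum. Write $\|u\|_A^*=\sup_{a\in A}\langle a,u\rangle$, so that $\|v_k\|_A^*=\|y_k\|_*$. We must bound $\mathbb E\|u_\infty\|_A^*$.

If $A$ is a ball, orthogonality of martingale differences gives $\mathbb E\|u_\infty\|_2^2\le Cq$.

**Few magnitudes are large.** In general, put $M=\lceil\Lambda/\delta\rceil$. By (1), each unit $\theta\in V$ with $\|\theta\|_0\le Ms$ satisfies
$$\|Z\theta\|_2^2\le\Lambda+Mq\le2Mq.$$
The partial sums of $(y_k)$ are bounded, so the $Ms$ largest magnitudes of $u_k$ have sum of squares at most $C_0^2Mq$, for a constant $C_0$. Hence at most $Ms$ magnitudes of $u_k$ exceed $\tau=C_0\sqrt{q/s}$.

**A potential.** Let $t=2+\log M$, and define $r\in(1,2]$ by $1/r=1-1/t$. On $V$, set
$$\Omega(\theta)=\tfrac12\|\theta\|_2^2+\tfrac12s^{1-2/r}\|\theta\|_r^2+\tau\|\theta\|_1,\qquad\Psi(u)=\max_{\theta\in V}\{\langle u,\theta\rangle-\Omega(\theta)\}.$$
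The maximizer $\theta(u)$ is unique and equals $\nabla\Psi(u)$. By von Neumann's trace inequality, or Cauchy–Schwarz for groups, it is aligned with $u$. It vanishes wherever the magnitude of $u$ is at most $\tau$, because deleting such a component would increase the objective. Thus $\|\theta(u_k)\|_0\le Ms$.

By [18], $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to the Schatten norm $\|\cdot\|_r$ when $1<r\le2$. This covers vectors and grouped vectors, viewed as diagonal and block-diagonal matrices. For $\Delta=\theta(u_k)-\theta(u_{k-1})$, strong monotonicity of $\partial\Omega$ gives
$$\langle\Delta,v_k\rangle\ge\|\Delta\|_2^2+t^{-1}s^{1-2/r}\|\Delta\|_r^2.$$
Since $\|\Delta\|_0\le2Ms$, Hölder's inequality gives
$$\|\Delta\|_1^2/s\le(2M)^{2/t}s^{1-2/r}\|\Delta\|_r^2\le e^2s^{1-2/r}\|\Delta\|_r^2.$$
By (1), $\|\Delta\|_A^2\le Ct\langle\Delta,v_k\rangle\le Ct\|\Delta\|_A\|y_k\|_*$. It follows that $\langle\Delta,v_k\rangle\le Ct\|y_k\|_*^2$.

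Convexity of $\Psi$ now yields
$$\Psi(u_k)\le\Psi(u_{k-1})+\langle\theta(u_{k-1}),v_k\rangle+Ct\|y_k\|_*^2.$$
The middle term has mean zero and $\Psi(0)=0$, so $\mathbb E\Psi(u_\infty)\le Ctq$.

Finally, $\Omega(\lambda a)\le\lambda^2+\lambda\tau\sqrt s$ for $a\in A$ and $\lambda\ge0$. Optimizing over $a$ and $\lambda$ gives
$$\Psi(u)\ge\tfrac14\big(\|u\|_A^*-C_0\sqrt q\big)_+^2.$$
Hence $\mathbb E\|u_\infty\|_A^*\le C\sqrt{tq}$, and $t\le C\log(2\Lambda/\delta)$. ∎

## G Proof of Proposition 1

Let $m=\lceil\delta^{-2}\rceil$ and $n\ge m$. Take $J$ uniform on $\{1,\dots,nm\}$ and independent uniform signs $\zeta_j,\rho$. Set $x=(y,y')$, where
$$y_j=\zeta_j\sqrt{1-\delta/m+\delta n1\{J=j\}}\quad(j\le m^2),\qquad y'=\rho\sqrt{n/m}\;1\{J\le m^2\}.$$
Then $\Sigma=I$. Let $A,B$ be the unit balls of the two blocks, and let $N_j$ count the rows with $J=j$.

In the first block, the diagonal errors are $\delta(N_j-1/m)$. Their largest absolute value has mean at most
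$$\delta\Big(1+\mathbb E\sum_{j\le m^2}\binom{N_j}2\Big)\le\frac{3\delta}2.$$
Each off-diagonal error is centered with variance at most $1/n$, so together they contribute at most $m^2/\sqrt n$. In the second block, the expected error is at most $m^{-1/2}\le\delta$. Both clean errors are therefore at most $2\delta$ for large $n$.

For the cross term, write $y_j=\zeta_j\sqrt{\delta n}\,1\{J=j\}+y_j^0$, where $|y_j^0|\le1$. The part $y^0$ contributes at most $m\,\mathbb E|y'|=m^{3/2}/\sqrt n$ to the expected norm.

The other part has norm at least $\sqrt{\delta U/m}$, where $U$ counts the $j\le m^2$ with $N_j=1$. We have $\mathbb EU\ge m-1$ and $\mathbb EU^2\le m^2+m$. By the Paley–Zygmund inequality, $U\ge m/4$ with probability at least $c$. Thus $e_n(A,B)\ge c\sqrt\delta$ for large $n$. ∎
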